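\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE\bf Minimax-Optimal Safety Filters:\\ The Exact Closed-Loop Price of Unforeseen Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety filter corrects a nominal controller one step at a time, often without knowing which constraints come next. We determine how much long-term performance this must cost. For a linear time-varying plant with quadratic rewards and arbitrary convex output constraints revealed online, we compare the value lost by a filter with the value lost by the best safe trajectory in hindsight. The smallest achievable worst-case ratio is exactly $1+\max_k\lambda_{\max}(X_kY_k)$. Here $X_k$ is a controllability Gramian and $Y_k$ is the cost of holding the output at zero, both weighted by the Hessian of the action-value function. A filter that stores one state vector and solves one single-step convex problem at a time comes arbitrarily close to this ratio. Hessian-weighted projection is optimal for integrator plants, yet there is a plant with bounded optimal ratio on which every minimally invasive filter has exponentially growing loss. For nonconvex safe sets, a semidefinite program gives the exact deterministic ratio for large fleets of identical plants. For smooth nonlinear plants, the formula is exact in the limit of small interventions, uniformly in the horizon.
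\end{abstract}

\section{INTRODUCTION}

Learned controllers are often trained for a task and then deployed among constraints that were absent during training. Safety filters make this possible by separating the two concerns: the controller proposes an action, and the filter replaces it with a safe one~\cite{survey}. Control barrier functions~\cite{ames} and predictive filters~\cite{psf} both choose the safe action nearest to the proposal. Their safety guarantees are well understood. Much less is known about the long-term performance that they give up.

Several methods bring long-term value into the correction. Gros et al.~\cite{gros} optimize an action-value function over the safe set. Lin and Xu~\cite{linxu} keep the correction convex by projecting in the metric given by the Hessian of that function. They bound the resulting loss in action value at a single step, which does not count the interventions needed at later steps. Autenrieb et al.~\cite{autenrieb} learn the cost of future interventions for a fixed barrier; their bound contains the slack realized along the trajectory, so it is not a uniform ratio. Projection can even destabilize a linear closed loop~\cite{mestres,lawan}. It is therefore natural to ask how close any filter can come, in closed loop, to the best safe trajectory, and which filter does so.

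This is a question of competitive analysis. For unconstrained linear-quadratic control with additive disturbances, the optimal ratio was found by Goel and Hassibi~\cite{goelhassibi} and put in eigenvalue form by Sabag et al.~\cite{sabag}, through a Nehari problem. Our formula has a similar form. Their reduction relies on the benchmark being linear in the unknown data, which fails for inequality constraints. Constraints known in advance have been treated within linear policies~\cite{martin}. In online optimization with squared movement cost, exact ratios are known for one step of memory and hitting costs that are strongly convex or grow quadratically~\cite{robd,he}, and upper bounds are known for longer memory~\cite{shi}. Those conditions exclude general set constraints. Convex body chasing allows such constraints, but it has integrator dynamics and unsquared costs, and its ratio grows linearly with the dimension~\cite{sellke,christianson}.

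This paper makes three contributions.
\begin{itemize}
\item[(1)] We find the exact optimal ratio for convex output constraints, with an explicit filter (Theorems~\ref{thm:upper} and~\ref{thm:exact}). For time-invariant plants, the ratio is bounded in the horizon exactly when the output is minimum phase.
\item[(2)] We give a closed-loop guarantee for Hessian-weighted projection and show that it is minimax optimal for integrators (Theorem~\ref{thm:hess} and Corollary~\ref{cor:int}). In general, no weight can repair projection of the nominal action (Proposition~\ref{prop:mi}).
\item[(3)] We extend the analysis to arbitrary closed safe sets (Theorem~\ref{thm:closed}) and, locally, to nonlinear plants with nonquadratic action values (Theorem~\ref{thm:nl}).
\end{itemize}

\textbf{Paper Organization:} Section II defines the loss and the ratio. Section III constructs the filter and proves its optimality. Section IV treats nonconvex sets and nonlinear plants. Section V works out examples, and Section VI concludes.

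\section{BACKGROUND}

\subsection{Action Values and Closed-Loop Loss}

Consider $x_{k+1}=f_k(x_k,u_k)$ for $0\le k<T$, with $x_k\in\R^n$, $u_k\in\R^m$, rewards $r_k$ and terminal reward $V_T$. Any discount factor is absorbed into the rewards. The unconstrained value functions are
\[
Q_k(x,u)=r_k(x,u)+V_{k+1}(f_k(x,u)),\qquad V_k(x)=\max_uQ_k(x,u).
\]
The maximizer $u_{\mathrm{ref},k}(x)$ is the nominal controller, and $\bar x_k$ is its trajectory from $x_0$. Define the deviation $e_k=x_k-\bar x_k$ and the intervention $v_k=u_k-u_{\mathrm{ref},k}(x_k)$. The \emph{loss} is twice the return given up. By telescoping,
\[
J(v):=2\Big[V_0(x_0)-\sum_{k<T}r_k(x_k,u_k)-V_T(x_T)\Big]=\sum_{k<T}\ell_k(e_k,v_k),
\]
where $\ell_k(e_k,v_k)=2[V_k(x_k)-Q_k(x_k,u_k)]\ge0$.

Until Section~\ref{sec:nl}, the dynamics are affine, the rewards are quadratic, and $W_k:=-\nabla_u^2Q_k\succ0$. With $\|v\|_W^2=v^\top Wv$, we then have
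\begin{equation}\label{eq:lq}
e_{k+1}=A_ke_k+B_kv_k,\quad e_0=0,\qquad J(v)=\sum_{k<T}\|v_k\|_{W_k}^2,
\end{equation}
where $A_k$ is the nominal closed-loop matrix. We write $J_k$ for the sum of the first $k$ terms. Our proofs use only~\eqref{eq:lq}, so they also bound the cumulative intervention around any affine controller, optimal or not.

\subsection{Safety Filters and the Competitive Ratio}

At step $k$, a constraint set $\mathcal Z_k\subset\R^n\times\R^m$ is revealed. The admissible interventions are $\mathcal U_k(e)=\{v:(e,v)\in\mathcal Z_k\}$, and a sequence $v$ is \emph{safe} if $v_k\in\mathcal U_k(e_k)$ for all $k$. A \emph{filter} is any rule that chooses $v_k\in\mathcal U_k(e_k)$ from the model and $\mathcal Z_0,\dots,\mathcal Z_k$.

Let $J^\star$ be the infimum of $J$ over all safe sequences, chosen with knowledge of all the constraints. A filter is \emph{$\rho$-competitive} on a class of constraint sequences if $J\le\rho J^\star$ throughout the class.

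Our main class consists of the \emph{output constraints}
\begin{equation}\label{eq:out}
y_k:=C_ke_k+D_kv_k\in\mathcal C_k\subset\R^p.
\end{equation}
The matrices are part of the model, each $D_k$ has full row rank, and each $\mathcal C_k$ is an arbitrary nonempty closed set. The sets are convex unless stated otherwise. Up to known offsets, $y_k$ may be the input, the next state of a fully actuated plant, the earliest position that $u_k$ affects, or an affine barrier expression $h(x_{k+1})-\beta h(x_k)$.

\subsection{Hessian-Weighted Projection}

In these coordinates, the filter of~\cite{linxu} is
\begin{equation}\label{eq:hess}
v_k=\arg\min\{\|v\|_{W_k}^2:v\in\mathcal U_k(e_k)\}.
\end{equation}
Under~\eqref{eq:lq}, it maximizes $Q_k$ exactly over the admissible actions. Euclidean projection replaces $W_k$ by $I$. Both filters are \emph{minimally invasive}: they return $v_k=0$ whenever $0\in\mathcal U_k(e_k)$. The same holds for every state-dependent positive definite weight.

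\section{A Minimax-Optimal Safety Filter}

\subsection{Motivation: Beyond Minimal Intervention}

\begin{proposition}\label{prop:mi}
There is a stable time-invariant plant with two states, one input and one output on which the optimal ratio is below $50$ for every $T$, while the ratio of every minimally invasive filter grows exponentially in $T$.
\end{proposition}

\begin{proof}
Let $x_k=(u_{k-1},u_{k-2})$, $x_0=0$, $r_k=-u_k^2/2$ and $V_T=0$. Then $v=u$ and $W_k=1$. Put $y_k=u_k-2\alpha u_{k-1}+\alpha^2u_{k-2}$ with $\alpha=4/5$. Let $\mathcal C_0=\{1\}$. For $k\ge1$, let $\mathcal C_k=\R$ if $k\equiv1\pmod3$, and $\mathcal C_k=\{0\}$ otherwise.

A minimally invasive filter must choose $u_0=1$, $u_{3j+1}=0$, $u_{3j+2}=-\alpha^2u_{3j}$ and $u_{3j+3}=-2\alpha^3u_{3j}$. Since $2\alpha^3>1$, its loss grows exponentially. The sequence $u_k=(k+1)\alpha^k$ is safe and has loss at most $s=(1+\alpha^2)/(1-\alpha^2)^3$.

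For the optimal ratio we use Theorem~\ref{thm:exact} below. Here $X_k\preceq I$. Holding $y=0$ from the states $(1,0)$ and $(0,1)$ costs at most $s-1$ and $\alpha^4s$, respectively. Hence the optimal ratio is at most $1+\max_k\tr Y_k\le(1+\alpha^4)s<50$.
\end{proof}

A good filter must therefore sometimes act when the nominal action is safe, in order to undo the effect of earlier interventions.

\subsection{Analysis Framework}

We construct the filter for a class that is larger than~\eqref{eq:out}.
\begin{itemize}
\item \textbf{A1. Convexity and Recursive Feasibility}\\
Each $\mathcal Z_k$ is closed and convex, and $\mathcal U_0(0)\ne\emptyset$. If $(e,v)\in\mathcal Z_k$ and $k+1<T$, then $\mathcal U_{k+1}(A_ke+B_kv)\neq\emptyset$.
\item \textbf{A2. Quadratic Cost of Recovery}\\
Matrices $Y_0,\dots,Y_T\succeq0$ are known with the following property. If $(e',v')\in\mathcal Z_k$ and $\mathcal U_k(e)\ne\emptyset$, then some $v\in\mathcal U_k(e)$ satisfies
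\[
\|v-v'\|_{W_k}^2+\|A_k(e-e')+B_k(v-v')\|_{Y_{k+1}}^2\le\|e-e'\|_{Y_k}^2 .
\]
\end{itemize}
Thus $\|e-e'\|_{Y_k}^2$ bounds the effort needed to imitate, from $e$, a safe trajectory through $e'$.

\begin{lemma}\label{lem:Y}
Convex output constraints satisfy A1--A2 with $Y_T=0$ and
\begin{equation}\label{eq:Y}
\|\delta\|_{Y_k}^2=\min\big\{\|\nu\|_{W_k}^2+\|A_k\delta+B_k\nu\|_{Y_{k+1}}^2:\ C_k\delta+D_k\nu=0\big\}.
\end{equation}
Equivalently, $\|\delta\|^2_{Y_k}$ is the least loss that keeps the output at zero from $e_k=\delta$ onward.
\end{lemma}

\begin{proof}
Since $D_k$ is onto, A1 holds and the minimum in~\eqref{eq:Y} is a quadratic form in $\delta$. For A2, let $\nu$ be the minimizer for $\delta=e-e'$, and put $v=v'+\nu$. The pairs $(e,v)$ and $(e',v')$ have the same output, so $v$ is admissible. The last statement is dynamic programming.
\end{proof}

Assumption A2 also covers simultaneous state and input constraints. If $\mathcal U_k(\cdot)$ is $c$-Lipschitz on its domain in the Hausdorff distance, take $Y_k=\eta_kI$ with $\eta_T=0$ and $\eta_k=c^2\|W_k\|+\eta_{k+1}(\|A_k\|+c\|B_k\|)^2$. For polyhedra, Hoffman's bound~\cite{hoffman} supplies a $c$ that depends only on the normals of the inequalities.

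Next, define the weighted controllability Gramians and the constant $\kappa^\star$ by
\begin{equation}\label{eq:X}
X_0=0,\quad X_{k+1}=A_kX_kA_k^\top+B_kW_k^{-1}B_k^\top,\qquad \kappa^\star=\max_{0\le k\le T}\lambda_{\max}(X_kY_k).
\end{equation}
Put $S_k=X_k^{1/2}$. We will use a consequence of the polar decomposition. For a linear map $F$ from a finite-dimensional inner product space to $\R^n$,
\begin{equation}\label{eq:polar}
FF^*=X_k\quad\Longrightarrow\quad F\text{ and }S_k\text{ map the closed unit balls onto the same set.}
\end{equation}

\subsection{Saddle-Point Filter}

Fix $\kappa>\kappa^\star$. The filter stores a vector $\xi_k\in\R^n$, with $\xi_0=0$, which serves as an estimate of the state of the best safe trajectory. At step $k$ it plays against a rival that chooses a state $\xi_k+S_ka$ and an intervention $w$ admissible there. For $z=(a,w)\in\R^n\times\R^m$, define
\[
\|z\|^2=\|a\|^2+\|w\|_{W_k}^2,\qquad F_kz=A_kS_ka+B_kw,\qquad \mathcal K_k=\{z:(\xi_k+S_ka,w)\in\mathcal Z_k\}.
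\]
Taking adjoints for this norm gives $F_kF_k^*=X_{k+1}$. The gap between the two successor states is
\[
d(v,z)=A_k(e_k-\xi_k)+B_kv-F_kz.
\]
The filter computes the saddle point $(v_k,z_k)$ of
\begin{equation}\label{eq:saddle}
\min_{v\in\mathcal U_k(e_k)}\ \max_{z\in\mathcal K_k}\ \Psi_k(v,z),\qquad
\Psi_k(v,z)=\frac{\|v\|_{W_k}^2}{1+\kappa}+\frac{\|d(v,z)\|_{Y_{k+1}}^2}{\kappa}-\|z\|^2 .
\end{equation}
It applies $v_k$ and updates
\begin{equation}\label{eq:update}
d_{k+1}=d(v_k,z_k),\qquad \xi_{k+1}=e_{k+1}-d_{k+1}+\kappa^{-1}X_{k+1}Y_{k+1}d_{k+1}.
\end{equation}

The function $\Psi_k$ is strongly convex in $v$. It is strongly concave in $z$ because $\|F_kz\|_{Y_{k+1}}^2\le\kappa^\star\|z\|^2$. Hence a unique saddle point exists whenever both closed convex feasible sets are nonempty.

Given $z_k$, the intervention $v_k$ is the projection of a shifted reference in the metric $W_k+(1+\kappa^{-1})B_k^\top Y_{k+1}B_k$. If $\mathcal Z_k$ is defined by $j$ linear inequalities, dualizing the inner maximum turns~\eqref{eq:saddle} into one convex quadratic program in $m+j$ variables.

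\subsection{Safety and Performance Guarantees}

The proof maintains a quadratic lower bound on the least loss with which each state can be reached safely. That least loss is the work function of online algorithms~\cite{bls,sellke}. The update~\eqref{eq:update} is chosen so that the bound keeps the curvature prescribed by $X_k$, whatever the constraints are. Put $d_0=0$ and
\[
\phi_k=\kappa^{-1}\|d_k\|_{Y_k}^2-\kappa^{-2}\|Y_kd_k\|_{X_k}^2 .
\]

\begin{lemma}\label{lem:inv}
Assume A1--A2 and let $0\le k\le T$. The filter is well defined and safe on steps $0,\dots,k-1$, and $\phi_k\ge0$. For every trajectory $(e',v')$ of~\eqref{eq:lq} that is safe on those steps, there is $a\in\R^n$ with
\begin{equation}\label{eq:inv}
e_k'=\xi_k+S_ka,\qquad J_k(v')\ge\frac{J_k(v)}{1+\kappa}+\phi_k+\|a\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Whenever $\xi_k$ is defined, we have
\begin{equation}\label{eq:phi}
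\phi_k=\max_{a\in\R^n}\big\{\kappa^{-1}\|e_k-\xi_k-S_ka\|_{Y_k}^2-\|a\|^2\big\}.
\end{equation}
Indeed, the function in braces is concave since $S_kY_kS_k\preceq\kappa I$. At $a=-\kappa^{-1}S_kY_kd_k$, equation~\eqref{eq:update} gives $e_k-\xi_k-S_ka=d_k$. The gradient therefore vanishes there, and the value is $\phi_k$. Taking $a=0$ in~\eqref{eq:phi} shows that $\phi_k\ge0$.

For $k=0$, the claim holds with $a=0$. Suppose that it holds for some $k<T$.

\emph{Feasibility.} By A1, $\mathcal U_k(e_k)\neq\emptyset$. Applying~\eqref{eq:inv} to the filter's own trajectory shows that $e_k=\xi_k+S_ka$ for some $a$, so $\mathcal K_k\ne\emptyset$. The saddle point $(v_k,z_k)$ exists, and step $k$ is safe.

\emph{Upper bound on the saddle value.} Write $z_k=(a_k,w_k)$. Apply A2 to $e_k$ and the pair $(\xi_k+S_ka_k,w_k)$. It gives $\tilde v\in\mathcal U_k(e_k)$ with
\[
\|\tilde v-w_k\|_{W_k}^2+\|d(\tilde v,z_k)\|_{Y_{k+1}}^2\le\|e_k-\xi_k-S_ka_k\|_{Y_k}^2 .
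\]
Young's inequality gives $(1+\kappa)^{-1}\|\tilde v\|_{W_k}^2\le\|w_k\|_{W_k}^2+\kappa^{-1}\|\tilde v-w_k\|_{W_k}^2$. Together with~\eqref{eq:phi}, these yield
\[
\Psi_k(v_k,z_k)\le\Psi_k(\tilde v,z_k)\le\kappa^{-1}\|e_k-\xi_k-S_ka_k\|_{Y_k}^2-\|a_k\|^2\le\phi_k .
\]
Put $q=\kappa^{-1}Y_{k+1}d_{k+1}$. Since $\phi_{k+1}=\kappa^{-1}\|d_{k+1}\|^2_{Y_{k+1}}-\|F_k^*q\|^2$, the last bound reads
\begin{equation}\label{eq:s1}
\|z_k\|^2-\|F_k^*q\|^2\ge\frac{\|v_k\|_{W_k}^2}{1+\kappa}+\phi_{k+1}-\phi_k .
\end{equation}

\emph{Lower bound for every rival.} The point $z_k$ maximizes $\Psi_k(v_k,\cdot)$ on the convex set $\mathcal K_k$, and the gradient there is $-2(z_k+F_k^*q)$. Hence $\langle z_k+F_k^*q,z-z_k\rangle\ge0$ for all $z\in\mathcal K_k$. With $\zeta=z-z_k-F_k^*q$, it follows that
\begin{equation}\label{eq:s2}
\|z\|^2\ge\|z_k\|^2-2\langle F_k^*q,z-z_k\rangle+\|z-z_k\|^2=\|z_k\|^2-\|F_k^*q\|^2+\|\zeta\|^2 .
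\end{equation}

\emph{Completing the induction.} Let $(e',v')$ be safe through step $k$, and take $a$ from~\eqref{eq:inv}. Then $z=(a,v_k')\in\mathcal K_k$. By~\eqref{eq:inv}, \eqref{eq:s2} and~\eqref{eq:s1},
\[
J_{k+1}(v')\ge\frac{J_k(v)}{1+\kappa}+\phi_k+\|z\|^2\ge\frac{J_{k+1}(v)}{1+\kappa}+\phi_{k+1}+\|\zeta\|^2 .
\]
Moreover, $e'_{k+1}=A_k\xi_k+F_kz$ and $e_{k+1}-d_{k+1}=A_k\xi_k+F_kz_k$. Therefore
\[
F_k\zeta=e'_{k+1}-(e_{k+1}-d_{k+1})-X_{k+1}q=e'_{k+1}-\xi_{k+1}.
\]
By~\eqref{eq:polar}, $F_k\zeta=S_{k+1}a^+$ for some $a^+$ with $\|a^+\|\le\|\zeta\|$. This proves~\eqref{eq:inv} at $k+1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under A1--A2, the filter~\eqref{eq:saddle}--\eqref{eq:update} is safe and $(1+\kappa)$-competitive for every $\kappa>\kappa^\star$. A deterministic $(1+\kappa^\star)$-competitive filter also exists.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:inv} at $k=T$. For the second, take $\kappa_i\downarrow\kappa^\star$, and let $v^{(i)}$ be the output of the $i$th filter on its own copy of~\eqref{eq:lq}. Lemma~\ref{lem:inv} with $v'=v^{(1)}$ shows that $v_k^{(i)}$ is bounded in $i$. At step $k$, pass to a further subsequence along which $v_k^{(i)}$ converges, and apply the limit. This choice uses only $\mathcal Z_0,\dots,\mathcal Z_k$. It is safe because the sets are closed, and the bound passes to the limit.
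\end{proof}

\subsection{The Exact Optimal Ratio}

We now show that Theorem~\ref{thm:upper} is sharp for every plant. The hardest case is a single surprise: a period without constraints, which the optimal trajectory uses to prepare, followed by a sequence of half-spaces.

\begin{theorem}\label{thm:exact}
For the plant~\eqref{eq:lq} with convex output constraints~\eqref{eq:out}, the least competitive ratio of any filter is
\[
\boxed{\ \rho^\star=1+\max_{0\le k\le T}\lambda_{\max}(X_kY_k)\ }
\]
with $Y_k$ and $X_k$ given by~\eqref{eq:Y} and~\eqref{eq:X}. If $0\le\rho<\rho^\star$ and $b<\infty$, then no randomized filter satisfies $\mathbb E J\le\rho J^\star+b$ for all sequences in which each $\mathcal C_k$ is a half-space or $\R^p$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:Y} and Theorem~\ref{thm:upper}. For the lower bound, write $\kappa=\kappa^\star$. The case $\kappa=0$ is immediate, because $J\ge J^\star$ and $J^\star$ can be arbitrarily large.

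Otherwise, let $t$ attain the maximum, and let $a$ be a unit eigenvector of $S_tY_tS_t$ with eigenvalue $\kappa$. Put $\delta=S_ta$, so that $\|\delta\|_{Y_t}^2=\kappa$. The map $(v_0,\dots,v_{t-1})\mapsto e_t$ has Gramian $X_t$. By~\eqref{eq:polar}, some $v'_0,\dots,v'_{t-1}$ reach $e'_t=-\delta$ with $J_t(v')\le1$.

Stack the outputs from step $t$ onward as $y=\mathcal Oe_t+\mathcal Gv_{\ge t}$. Give input sequences the inner product defined by the $W_k$. Let $\nu$ be the least-norm solution of $\mathcal G\nu=-\mathcal O\delta$. Then $\|\nu\|^2=\kappa$, and there is a multiplier $\lambda=(\lambda_k)_{k\ge t}$ with $\langle\nu,w\rangle=\lambda^\top\mathcal Gw$ for all $w$. Extend $v'$ by $v'_{\ge t}=\nu/\kappa$. Its loss and outputs satisfy
\[
J(v')\le\frac{1+\kappa}{\kappa},\qquad y'=(1+\kappa^{-1})\mathcal G\nu,\qquad\lambda^\top y'=1+\kappa .
\]
For $s>0$, consider the constraints
\begin{equation}\label{eq:hard}
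\mathcal C_k=\R^p\quad(k<t),\qquad\mathcal C_k=\{\eta:\lambda_k^\top\eta\ge s\lambda_k^\top y_k'\}\quad(k\ge t).
\end{equation}
The sequence $sv'$ is safe, so $J^\star\le s^2(1+\kappa)/\kappa$. Every safe sequence $v$ satisfies
\begin{equation}\label{eq:lb}
\sqrt{\kappa J(v)}\ge\langle\nu,v_{\ge t}\rangle=\lambda^\top(y-\mathcal Oe_t)\ge s(1+\kappa)-\lambda^\top\mathcal Oe_t .
\end{equation}
For a filter, the distribution of $e_t$ does not depend on $s$. If the filter has the stated guarantee, then $e_t$ has a finite mean. Jensen's inequality gives $\mathbb EJ\ge s^2(1+\kappa)^2/\kappa-O(s)$. Letting $s\to\infty$ yields $\rho\ge1+\kappa$.
\end{proof}

\begin{corollary}\label{cor:lti}
Let $A,B,C,D,W$ be constant, with $A$ Schur stable and $(A,B)$ controllable. Then $\rho^\star$ is bounded in $T$ if and only if the output is minimum phase, meaning that
\[
\begin{bmatrix}A-zI&B\\C&D\end{bmatrix}\ \text{has full row rank for all complex }|z|\ge1 .
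\]
In that case $\rho^\star\uparrow1+\lambda_{\max}(XY)$, where $X=AXA^\top+BW^{-1}B^\top$ and $Y=\lim_{T\to\infty}Y_0$. For any $\kappa>\lambda_{\max}(XY)$, the filter with constant matrices $X,Y$ is $(1+\kappa)$-competitive on all horizons simultaneously.
\end{corollary}

\begin{proof}
The matrices $X_k$ increase to $X$, with $X_n\succ0$. The matrix $Y_k$ depends only on $T-k$ and increases with it. Thus $\rho^\star$ is bounded exactly when $Y$ is finite, and the limit is as stated.

Let $D^\dagger$ be a right inverse of $D$, and let the columns of $D_\perp$ span $\ker D$. The inputs that hold the output at zero are $-D^\dagger Ce+D_\perp\omega$. If $(A-BD^\dagger C,BD_\perp)$ is stabilizable, then $Y$ is finite. Conversely, if $Y$ is finite, a pointwise limit of finite-horizon minimizers gives a square-summable input that holds the output at zero, from any initial state. The state then tends to zero because $A$ is stable, so the pair is stabilizable. The Hautus test for this pair is the stated rank condition.

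Finally, $Y$ is a fixed point of~\eqref{eq:Y}, and the proof of Lemma~\ref{lem:inv} uses the recursion for $X_k$ but not the value $X_0=0$.
\end{proof}

\subsection{When Is Hessian-Weighted Projection Optimal?}

Suppose that each $D_k$ is invertible. Let $\mathcal H$ be the inverse of the linear map $v\mapsto(D_k^{-1}y_k)_k$, and give sequences the norm defined by the $W_k$. The following is a conic-sector argument in the sense of Zames~\cite{zames}. A related positive-real condition for stability appears in~\cite{lawan}.

\begin{theorem}\label{thm:hess}
If $\|\mathcal H-\tau I\|\le\theta\tau$ for some $\tau>0$ and $\theta\in[0,1)$, then the projection~\eqref{eq:hess} is $(1-\theta^2)^{-1}$-competitive for convex output constraints.
\end{theorem}

\begin{proof}
Let $v'$ be safe with outputs $y'$, and put $\eta_k=D_k^{-1}(y_k-y_k')$. At $e_k$, the intervention $v_k-\eta_k$ produces $y_k'$ and is therefore admissible. The optimality condition for~\eqref{eq:hess} gives $v_k^\top W_k\eta_k\le0$. Since $v'=v-\mathcal H\eta$,
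\[
\|v'\|\ge\|v-\tau\eta\|-\theta\tau\|\eta\|\ge\sqrt{\|v\|^2+\tau^2\|\eta\|^2}-\theta\tau\|\eta\|\ge\sqrt{1-\theta^2}\,\|v\|.
\]
The last step is the Cauchy--Schwarz inequality in $\R^2$.
\end{proof}

\begin{corollary}\label{cor:int}
Let $x_{k+1}=x_k+u_k$ have reward $-\frac12(\|x\|_{R_x}^2+\|u\|_{R_u}^2)$, where $R_x,R_u\succ0$. Let the terminal reward be the stationary value $-\frac12\|x\|_P^2$. Put $\theta=\lambda_{\max}((R_u+P)^{-1}R_u)$. For convex constraints on $x_{k+1}$, Hessian-weighted projection is $(1-\theta^2)^{-1}$-competitive, and no smaller ratio is achievable for all $T$.
\end{corollary}

\begin{proof}
Here $W=R_u+P$, $A=C=W^{-1}R_u$ and $B=D=I$. The matrix $A$ is self-adjoint for $W$ and has norm $\theta<1$ in that metric. Since $(\mathcal H\eta)_k=\eta_k-A\eta_{k-1}$, Theorem~\ref{thm:hess} applies with $\tau=1$. Also, $X=(I-A^2)^{-1}W^{-1}$ and $Y=A^\top WA=WA^2$. Thus $1+\lambda_{\max}(XY)=(1-\theta^2)^{-1}$, and Corollary~\ref{cor:lti} gives the lower bound.
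\end{proof}

\noindent\textbf{Discussion.} Theorem~\ref{thm:exact} tolerates a learned Hessian. If $\alpha W_k\preceq\hat W_k\preceq\beta W_k$ with $\alpha>0$, then $\hat X_k\preceq X_k/\alpha$ and $\hat Y_k\preceq\beta Y_k$. The optimal filter for $\hat W$ therefore has true ratio at most $\chi(1+\chi\kappa^\star)$, where $\chi=\beta/\alpha$.

Independent additive noise with zero mean and finite variance is also allowed. If $\bar x$ is driven by the same noise, then~\eqref{eq:lq} is unchanged, and the noise only translates each set by an amount known at that step. The bound holds on every sample path. Taking expectations compares the filter with every safe policy that does not see future noise.

\section{Nonconvex Safe Sets and Nonlinear Plants}

\subsection{Arbitrary Closed Safe Sets}

Obstacle and collision constraints are not convex. Suppose that each $D_k$ is invertible. Choosing $v_k$ is then the same as choosing $y_k$, and $J=y^\top\Phi y$ for a matrix $\Phi\succ0$ of order $pT$.

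We allow a fleet of $N\ge1$ identical plants under a joint constraint. Their outputs are the columns of $y\in\R^{pT\times N}$, their total loss is $J(y)=\tr(y^\top\Phi y)$, and $\mathcal C_k\subset\R^{p\times N}$ is any nonempty closed set. Let $\hat\rho$ be the least $\rho$ for which
\begin{equation}\label{eq:sdp}
\begin{bmatrix}M-L-L^\top-\Phi&L^\top\\L&\rho\Phi-M\end{bmatrix}\succeq0
\end{equation}
holds for some symmetric $M=\diag(M_0,\dots,M_{T-1})$ and some strictly block lower-triangular $L$.

The choice $L=0$, $M=\lambda_{\max}(\Phi)I$ shows that $\hat\rho\le\lambda_{\max}(\Phi)/\lambda_{\min}(\Phi)$. The matrix in~\eqref{eq:sdp} has trace $(\rho-1)\tr\Phi$, so $\hat\rho\ge1$ and the minimum is attained by compactness. Its diagonal blocks give $M_k\succeq\Phi_{kk}\succ0$.

\begin{theorem}\label{thm:closed}
Let $(M,L)$ attain $\hat\rho$. For every $N$, the weighted projection
\[
y_k\in\arg\min_{\eta\in\mathcal C_k}\big\|M_k^{1/2}\big(\eta-M_k^{-1}(Ly)_k\big)\big\|_F^2
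\]
is $\hat\rho$-competitive for arbitrary closed sets. If $N\ge2pT$, no deterministic filter has a smaller ratio.
\end{theorem}

The lower bound turns a dual solution into a hard instance, as is done for first-order optimization methods in~\cite{drori}.

\begin{proof}
\emph{Upper bound.} The rule is causal, since $(Ly)_k$ involves only earlier outputs. Let $y'$ be safe. Comparing $y_k$ with $y_k'$ in the projection and summing gives
\[
\tr\big(y^\top My-y'^\top My'-2(y-y')^\top Ly\big)\le0 .
\]
By~\eqref{eq:sdp}, the left side is at least $J(y)-\hat\rho J(y')$.

\emph{Lower bound.} Fix $0<\rho<\hat\rho$. As $M$ and $L$ vary, the matrices in~\eqref{eq:sdp} form an affine space that misses the positive definite cone. By separation, there is a nonzero $\Gamma\succeq0$ such that $\tr(\Gamma\,\cdot\,)$ is constant and nonpositive on this space. Since $N\ge2pT$, we can write $\Gamma=\binom{y}{y'}\binom{y}{y'}^{\top}$ with $y,y'\in\R^{pT\times N}$. Independence of $M$, independence of $L$, and nonpositivity give
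\begin{equation}\label{eq:gram}
y_k'y_k'^\top=y_ky_k^\top,\qquad y_k'y_j^\top=y_ky_j^\top\ \ (j<k),\qquad J(y)\ge\rho J(y').
\end{equation}
The first identity and $\Gamma\ne0$ imply $y\ne0$.

After the filter has chosen $\hat y_0,\dots,\hat y_{k-1}$, reveal
\[
\mathcal C_k=\{\eta:\ \eta\eta^\top=y_ky_k^\top,\ \ \eta\hat y_j^\top=y_ky_j^\top\text{ for all }j<k\}.
\]
By induction, the rows of $\hat y_{<k}$ and $y_{<k}$ have the same Gram matrix. Hence $\hat y_{<k}=y_{<k}O_k$ for an orthogonal $O_k$, and $\mathcal C_k$ is nonempty because it contains $y_kO_k$. At the end, $\hat y=yO$ for an orthogonal $O$. By~\eqref{eq:gram}, the sequence $y'O$ is safe. Therefore $J(\hat y)=J(y)\ge\rho J(y'O)\ge\rho J^\star$, and $J(\hat y)>0$.
\end{proof}

\subsection{Nonlinear Plants and Nonquadratic Action Values}\label{sec:nl}

Return to the general model of Section II-A, written as
\[
e_{k+1}=\bar f_k(e_k,v_k),\qquad y_k=g_k(e_k,v_k)\in\mathcal C_k,\qquad J=\sum_k\ell_k(e_k,v_k),
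\]
with $\bar f_k(0,0)=0$ and $g_k(0,0)=0$. Its \emph{linear model} is~\eqref{eq:lq}--\eqref{eq:out}, formed from the Jacobians and from $W_k=-\nabla_u^2Q_k$ along the nominal trajectory. Fix $r_0,\Lambda,\mu>0$ and $\sigma\in(0,1)$.
\begin{itemize}
\item \textbf{A3. Smoothness and Curvature}\\
For $\|e\|,\|v\|\le r_0$, the maps $\bar f_k,g_k$ are continuous and differ from their linearizations by at most $\Lambda(\|e\|+\|v\|)^2$. On the same set,
\[
\big|\ell_k(e,v)-\|v\|_{W_k}^2\big|\le\Lambda(\|e\|+\|v\|)\|v\|^2.
\]
For $\|e\|\le r_0$ and all $v$, we have $\ell_k(e,v)\ge\mu\min(\|v\|^2,r_0^2)$.
\item \textbf{A4. Uniform Stability and Minimum Phase}\\
There are right inverses $D_k^\dagger$ and gains $K_k$ with $C_k+D_kK_k=0$. These and all matrices of the linear model have norm at most $\Lambda$. The $j$-step transition matrices of $A_k$ and of $A_k+B_kK_k$ have norm at most $\Lambda\sigma^j$.
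\end{itemize}
Assumption A3 plays the role of the Lipschitz-Hessian and concavity assumptions of~\cite{linxu}. All constants below, including those in $O(\cdot)$, depend only on $(r_0,\Lambda,\mu,\sigma)$. In particular, they do not depend on $T$.

\begin{lemma}\label{lem:transfer}
Call either the plant or its linear model the leader, and the other the follower. There are $\varepsilon_0,c_0>0$ and a causal rule that converts the leader's inputs $v$ into follower inputs $v'$, with the following properties. If the leader's loss is $J\le\varepsilon_0$, both systems have the same outputs, and the follower's loss is at most $(1+c_0\sqrt J)J$. As long as $v$ has been zero, so has $v'$.
\end{lemma}

\begin{proof}
Assumption A3 implies $W_k\succeq\mu I$, so the linear model also satisfies A3. Write $\|\cdot\|_{[k]}$ for the $\ell_2$ norm over indices up to $k$. By A4, a sequence with $\delta_0=0$ and $\delta_{j+1}=A_j\delta_j+w_j$ satisfies
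\begin{equation}\label{eq:gain}
\|\delta\|_{[k+1]}\le\tfrac{\Lambda}{1-\sigma}\|w\|_{[k]}.
\end{equation}
The same holds with $A_j+B_jK_j$ in place of $A_j$. We take $\varepsilon_0$ sufficiently small throughout.

\emph{The leader stays near the nominal trajectory.} Put $c_1=2\Lambda^2/((1-\sigma)\sqrt\mu)$, and suppose that $\|e\|_{[k]}\le c_1\sqrt J$. The last part of A3 gives $\|v\|_{[k]}\le\sqrt{J/\mu}<r_0$. Then~\eqref{eq:gain} gives $\|e\|_{[k+1]}\le\frac12c_1\sqrt J+O(J)\le c_1\sqrt J$. By induction, the sequence $b_k=\|e_k\|+\|v_k\|$ has $\ell_2$ norm $b=O(\sqrt J)$.

\emph{The follower matches the output.} Let $\delta_k=e_k'-e_k$ and $\beta_k=b_k+\|\delta_k\|$. Set $v_k'=v_k+K_k\delta_k+D_k^\dagger\omega$. Let $R_k$ and $R_k'$ be the remainders of the two output maps after linearization. The outputs agree exactly when
\begin{equation}\label{eq:fix}
\omega=R_k(e_k,v_k)-R_k'(e_k',\,v_k+K_k\delta_k+D_k^\dagger\omega).
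\end{equation}
If $\beta_k$ is small, then on the ball $\|\omega\|\le\beta_k$ the right side is continuous and has norm $O(\beta_k^2)\le\beta_k$. Brouwer's theorem gives a solution in the ball, and every such solution is $O(\beta_k^2)$. The rule selects one. It follows that $\delta_{k+1}=(A_k+B_kK_k)\delta_k+O(\beta_k^2)$. If $v$ has been zero through step $k$, then $\beta_k=0$ and $v_k'=0$.

\emph{The errors do not accumulate.} Suppose that $\|\delta\|_{[k]}\le b$. Then $\|\beta\|_{[k]}\le2b$, so step $k$ is solvable, and~\eqref{eq:gain} gives $\|\delta\|_{[k+1]}=O(b^2)\le b$. By induction, $\delta$ and $v'-v$ have $\ell_2$ norm $O(J)$. By A3, both losses equal $\sum_k\|v_k\|_{W_k}^2+O(J^{3/2})$.
\end{proof}

\begin{theorem}\label{thm:nl}
Assume A3--A4, and let $\rho^\star$ be the ratio of Theorem~\ref{thm:exact} for the linear model. There are $\varepsilon,c>0$ and a filter for the nonlinear plant that is safe and satisfies
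\[
J\le\big(\rho^\star+c\sqrt{J^\star}\big)J^\star
\]
for all convex output constraints with $J^\star\le\varepsilon$. Conversely, for any $\varepsilon'>0$ and $\rho<\rho^\star$, no deterministic filter is $\rho$-competitive on all such constraints with $J^\star\le\varepsilon'$.
\end{theorem}

\begin{proof}
By A4, $X_k$ and $Y_k$ are bounded, so $\rho^\star=O(1)$. Applying Lemma~\ref{lem:transfer} to nearly optimal trajectories of the plant shows that the linear model has optimal loss at most $(1+c_0\sqrt{J^\star})J^\star$. Run the optimal filter on the linear model with the same sets $\mathcal C_k$, and let the plant follow it. A second application of the lemma gives safety and the bound.

For the converse, the case $\kappa^\star=0$ follows from $J\ge J^\star$, so let $\kappa=\kappa^\star>0$. A $\rho$-competitive filter has zero loss when there are no constraints. It therefore chooses $v_k=0$ for $k<t$ on the sequence~\eqref{eq:hard}. For small $s$, the lemma gives $J^\star\le(1+O(s))s^2(1+\kappa)/\kappa$, where the constant may now depend on $\kappa$. Let the linear model follow the filtered plant. Its trajectory is safe and has $e_t=0$, so~\eqref{eq:lb} and the lemma yield
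\[
s^2(1+\kappa)^2/\kappa\le(1+O(s))\,\rho\,s^2(1+\kappa)/\kappa .
\]
Letting $s\to0$ gives $\rho\ge\rho^\star$.
\end{proof}

The filter does not need to know $J^\star$. If~\eqref{eq:fix} has no solution in the ball, it can revert to any admissible action. Since $g_k$ is nonlinear, the safe region in the state space need not be convex.

\section{WORKED EXAMPLES}

The first two examples have $x_0=(1,1)^\top$ and the fixed safe half-plane $x^{(2)}\ge x^{(1)}$. In both, moving directly to the origin is safe, so $J^\star$ is bounded in $T$.

\emph{Hessian weighting succeeds and Euclidean projection diverges.} In Corollary~\ref{cor:int}, take
\[
E=\begin{bmatrix}1&8\\0&1\end{bmatrix},\qquad R_u=E^\top E,\qquad R_x=E^\top\diag(\tfrac12,\tfrac94)E .
\]
Then $P=E^\top\diag(1,3)E$, and the nominal loop maps $(1,1)$ to $(\frac52,\frac14)$. Euclidean projection gives $x_k=(11/8)^kx_0$. Hessian-weighted projection is $4/3$-competitive for every sequence of convex state constraints.

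\emph{Hessian weighting diverges and Euclidean projection succeeds.} Take
\[
x_{k+1}=\begin{bmatrix}0&3/2\\0&0\end{bmatrix}x_k+u_k,\qquad r_k=-\tfrac12\|u_k\|_W^2,\qquad W=\diag(3,1),\qquad V_T=0 .
\]
The nominal input is zero, and $Q$ is exactly quadratic. Hessian-weighted projection maximizes $Q$ over the safe actions at every step, yet it gives $x_k=(9/8)^kx_0$. Euclidean projection gives $x_k=(3/4)^kx_0$. Thus the one-step optimality in~\cite[Lemma~1]{linxu} does not imply closed-loop optimality. For $1\le k<T$, we have $X_kY_k=\diag(0,27/4)$, so $\rho^\star=31/4$.

\emph{Barrier rates and obstacles.} Let $e_{k+1}=\alpha e_k+v_k$, $W=1$ and $y_k=e_{k+1}-\beta e_k$, with $\alpha,\beta\in[0,1)$. Then $X=1/(1-\alpha^2)$ and $Y=(\alpha-\beta)^2/(1-\beta^2)$, so
\[
\lim_{T\to\infty}\rho^\star=\frac{(1-\alpha\beta)^2}{(1-\alpha^2)(1-\beta^2)} .
\]
Foresight is worthless exactly when the barrier rate equals the nominal pole.

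For $\beta=0$, the convex ratio tends to $1/(1-\alpha^2)$. For closed sets, \eqref{eq:sdp} implies $\diag(\Phi_{kk})\preceq\hat\rho\Phi$. Testing this on the all-ones vector, and using the condition-number bound, gives
\[
\frac{1+\alpha^2}{(1-\alpha)^2}-o(1)\le\hat\rho\le\frac{(1+\alpha)^2}{(1-\alpha)^2}\qquad(T\to\infty).
\]
For large fleets and $\alpha$ near one, nonconvexity therefore squares the order of the optimal deterministic ratio.

\section{CONCLUSION}

We determined the least worst-case closed-loop loss of a safety filter relative to the best safe trajectory. For convex output constraints, it depends on how cheaply a state can be reached and how costly it is to recover from that state, both measured by the curvature of the action-value function. Hessian-weighted projection achieves this limit for integrators. In general, the filter must be allowed to change actions that are already safe.

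The filters require a model of the nominal closed loop, and the nonlinear result is local. The exact ratio remains open for filters with a finite preview of the constraints, for a single plant among nonconvex obstacles, and for prescribed families of simultaneous state and input constraints, where Theorem~\ref{thm:upper} gives only an upper bound.

\begin{thebibliography}{99}
\bibitem{survey} K. P. Wabersich et al., ``Data-driven safety filters: Hamilton-Jacobi reachability, control barrier functions, and predictive methods for uncertain systems,'' \emph{IEEE Control Syst. Mag.}, vol.~43, no.~5, 2023.
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, 2017.
\bibitem{psf} K. P. Wabersich and M. N. Zeilinger, ``A predictive safety filter for learning-based control of constrained nonlinear dynamical systems,'' \emph{Automatica}, vol.~129, 2021.
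\bibitem{gros} S. Gros, M. Zanon, and A. Bemporad, ``Safe reinforcement learning via projection on a safe set: How to achieve optimality?'' \emph{IFAC-PapersOnLine}, vol.~53, no.~2, 2020.
\bibitem{linxu} Z. Lin and L. Xu, ``Curvature-guided safety filters: State-dependent Hessian-weighted projection with provable performance bounds,'' arXiv:2602.12603, 2026.
\bibitem{autenrieb} J. Autenrieb, M. Spiller, D. Silvestre, N. Cho, and J. J. Choi, ``Non-myopic safety filtering with learned intervention cost-to-go,'' arXiv:2611.21036, 2026.
\bibitem{mestres} P. Mestres, S. S. Mousavi, and A. D. Ames, ``Dynamical properties of safety filters for linear systems and affine control barrier functions,'' arXiv:2603.17401, 2026.
\bibitem{lawan} F. Lawan, J. Carrasco, and L. Su, ``Safe stabilising full-order affine control barrier functions for linear systems (extended),'' arXiv:2609.12990, 2026.
\bibitem{goelhassibi} G. Goel and B. Hassibi, ``Competitive control,'' arXiv:2107.13657, 2021.
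\bibitem{sabag} O. Sabag, S. Lale, and B. Hassibi, ``Optimal competitive-ratio control,'' arXiv:2206.01782, 2022.
\bibitem{martin} A. Martin, L. Furieri, F. D\"orfler, J. Lygeros, and G. Ferrari-Trecate, ``Safe control with minimal regret,'' in \emph{Proc. L4DC}, 2022.
\bibitem{robd} G. Goel, Y. Lin, H. Sun, and A. Wierman, ``Beyond online balanced descent: An optimal algorithm for smoothed online optimization,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{he} L. He, S. Yang, W. Jiang, and L. Zhang, ``Optimal competitive ratios for chasing convex functions with quadratic growth,'' arXiv:2611.08078, 2026.
\bibitem{shi} G. Shi, Y. Lin, S.-J. Chung, Y. Yue, and A. Wierman, ``Online optimization with memory and competitive control,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{sellke} M. Sellke, ``Chasing convex bodies optimally,'' in \emph{Proc. SODA}, 2020.
\bibitem{christianson} N. Christianson, ``A linear lower bound for convex body chasing in every norm,'' arXiv:2610.32670, 2026.
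\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.
\bibitem{bls} A. Borodin, N. Linial, and M. E. Saks, ``An optimal on-line algorithm for metrical task system,'' \emph{J. ACM}, vol.~39, no.~4, 1992.
\bibitem{zames} G. Zames, ``On the input-output stability of time-varying nonlinear feedback systems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol.~11, no.~2, 1966.
\bibitem{drori} Y. Drori and A. B. Taylor, ``Efficient first-order methods for convex minimization: A constructive approach,'' \emph{Math. Program.}, vol.~184, 2020.
\end{thebibliography}

\end{document}
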